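# PARTITIONING A POLYHEDRON BY SUCCESSIVE BISECTIONS: THE OPTIMAL EXPONENT IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The subject of this paper is the cost of partitioning in simplicial methods of global optimization. A typical problem treated by these methods is

$$\text{Minimize } f(x), \text{ subject to } x\in D\setminus G, \tag{P}$$

where $f$ is concave, $D\subset R^n$ is a polyhedron given by $m$ linear inequalities, and $G=\{x: g(x)<0\}$ with $g$ convex.

Tuy [13], building on a procedure of Ban [1], solves (P) by enclosing $D$ in a possibly unbounded simplex $S$ and making successive *bisections*. A bisection cuts one simplex into two, through a point on one edge and all the vertices off that edge. Tuy shows that $mn$ operations along each branch dispose of the linear constraints, which leaves at most $2^{mn}$ simplices. The constraint $x\notin G$ takes only $n$ further operations along each branch.

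Exponential growth in $m$ does occur, already for $n=3$ (Example 1). Yet for fixed $n$ the Upper Bound Theorem [11] gives $D$ only $O(m^{\lfloor n/2\rfloor})$ edges. In the worst case the method is therefore exponentially slower than the inspection of edges which it was meant to replace. This raises the question of how much of the loss is inherent in bisection.

We show that in fixed dimension almost none of it is. *For fixed $n\ge2$ and $\varepsilon>0$, a polyhedron with nonempty interior, cut out of $S$ by $m$ inequalities, can be partitioned into simplices by*

$$O\big(m^{\lfloor n/2\rfloor+\varepsilon}\big)$$

*bisections, with $O(\log m)$ of them along any branch* (Theorem 2). The exponent $\lfloor n/2\rfloor$ cannot be lowered, even for unrestricted partitions into simplices.

Behind this lies a general property of bisection. *In fixed dimension, any partition into $N$ polytopes obtained by repeated subdivision, with a bounded number of facets and successors at each node, can be refined by $O(N^{1+\varepsilon})$ bisections* (Theorem 1). Thus bisection imitates rectangular, conical and radial subdivision at almost no cost, instance by instance. Here $\varepsilon$ cannot be set to zero (Example 2).

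Our constants depend on $n$ and $\varepsilon$ and are large. As in [13], partitions need not be face to face. Unlike [13], we allow bisection points that do not lie on a constraint hyperplane.

The closest earlier result in geometry is Tverberg's theorem [14] that a polytope can be divided into simplices by successive hyperplane cuts. Corollary 1 determines the worst-case exponent in that theorem, which to our knowledge was not known. Ludwig and Reitzner [8] connect triangulations by bisections and their inverses, whereas we never undo a cut. Successive hyperplane cuts are also studied as binary space partitions [12]. Hershberger and Suri [7] found convex subdivisions in $R^3$ of complexity $N$ which need $\Omega(N^{3/2})$ such cuts, so Theorem 1 fails for arbitrary partitions.

If a simplex may be divided into many simplices at once, hierarchies of the required size are known from the work of Clarkson [3], [4] and Chazelle [2]. A direct imitation by bisections loses a constant factor on each of about $\log m$ levels, and this increases the exponent. We avoid the loss in two steps. First, $R$ ordered layers can be separated by bisections with only $O(R^\varepsilon)$ simplices in each layer. Second, all fragments of one node of the hierarchy are cut along the same auxiliary hyperplanes, so that they can be counted by the cells of a single small arrangement.

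Section 1 fixes the terminology and recalls the known facts that we use. Section 2 treats ordered hyperplanes, and Section 3 general hierarchies. In Section 4 we partition a polyhedron, and in Section 5 we return to Problem (P). Section 6 contains the two examples.

## 1. BASIC PROPERTIES

Throughout, $n\ge 2$ is fixed and $\alpha=\lfloor n/2\rfloor$. Simplices and polytopes are $n$-dimensional. A *partition* of a polytope is a finite family of polytopes with disjoint interiors whose union is the given one. A hyperplane *crosses* a polytope if it meets its interior. The *cells* of a finite family of hyperplanes are the closures of the components of the complement of their union.

Let $T$ be a simplex with vertices $u^0,\dots,u^n$, and let $v$ lie strictly between $u^p$ and $u^q$. The *bisection* of $T$ at $v$ produces two simplices, obtained by substituting $v$ for $u^p$ and for $u^q$ respectively. A *bisection tree* on $S$ is a finite binary tree with root $S$ in which the successors of each inner node come from a bisection of that node. Its leaves partition $S$. Its *depth* is the largest number of bisections along a branch.

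The unbounded case needs no separate treatment. A *generalized simplex* [13] is the section by $\{t=1\}$ of a cone in $\{(x,t):t\ge0\}\subset R^{n+1}$ with $n+1$ independent generators. It is bisected by replacing either of two generators with a positive combination of both. The hyperplane through the generators meets the cone in an ordinary simplex, and central projection onto this hyperplane preserves bisections and linear inequalities. In the proofs we may therefore take $S$ to be an ordinary simplex.

The following is the basic operation of [1] and [13]. Its last assertion is the one that we shall exploit.

**PROPOSITION 1.** *Let $T$ be a simplex and $h$ a nonconstant affine function. There is a bisection tree on $T$ with at most $2^n$ leaves, each lying in $\{h\ge0\}$ or in $\{h\le0\}$. If $h$ is positive at exactly $q\ge1$ vertices of $T$, then it is positive at $q$ vertices of one leaf and at no more than $q-1$ vertices of every other leaf.*

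*Proof.* As long as a simplex has a positive and a negative vertex, bisect the edge between them at the zero of $h$. Both successors have one more zero vertex. A simplex has at most $n$ zero vertices, so the depth is at most $n$. In each bisection one successor loses a positive vertex and the other keeps them all. No positive vertex is ever created. Hence exactly one branch keeps all $q$. //

We use three known facts, in which the constants depend only on $n$.

**(A)** A polytope with $k$ facets can be partitioned into $O(k^\alpha)$ simplices. Duals of cyclic polytopes have $k$ facets and $\Omega(k^\alpha)$ vertices ([11], [4], [10]).

**(B)** A family of $k$ hyperplanes has at most $(k+1)^n$ cells. For $k\ge1$, any simplex can be partitioned into $O(k^n)$ simplices crossed by none of these hyperplanes ([3], [10]).

**(C)** For $r\ge2$, every finite family $H$ of hyperplanes has a subfamily of size $O(r\log r)$, called a *$(1/r)$-net*, such that a simplex crossed by no member of the net is crossed by at most $|H|/r$ members of $H$ ([6], [3]). For fixed $r$ a net can be found in $O(|H|)$ operations [9].

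Operations are always arithmetic operations and comparisons on exact real numbers.

## 2. PARTITIONING A SIMPLEX ALONG ORDERED HYPERPLANES

A *stack* on a simplex $T$ is a sequence of nonconstant affine functions such that

$$h_1\ge h_2\ge\dots\ge h_{R-1}\quad\text{on }T .$$

Its $R$ *layers* are

$$L_j=\{x\in T: h_{j-1}(x)\ge0\ge h_j(x)\},\qquad j=1,\dots,R,$$

where conditions involving $h_0$ or $h_R$ are omitted. Some layers may be empty. The layers cover $T$ and any two meet within a hyperplane, so a simplex lies in at most one of them.

**PROPOSITION 2.** *For every $\delta>0$ there is a constant $C_1=C_1(n,\delta)$ with the following property. For every simplex $T$ and every stack on $T$ with $R$ layers, there is a bisection tree on $T$ in which each leaf lies in a layer and each layer contains at most $C_1R^\delta$ leaves.*

*Proof.* Define the *type* of the stack as the number of vertices of $T$ at which $h_1>0$. If $R=1$, the type is $0$.

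Let $M_q(R)$ be the least number such that every stack of type at most $q$ with at most $R$ layers, on any simplex, admits a bisection tree with every leaf in a layer and at most $M_q(R)$ leaves in each layer. It is finite, by repeated use of Proposition 1, and nondecreasing in $R$. Put $M=M_{n+1}$; this is the quantity to be estimated. A stack of type $0$ has $T=L_1$, so $M_0(R)=1$.

We claim that for all integers $k\ge2$ and $1\le q\le n+1$,

$$M_q(R)\le 2^nM(\lceil R/k\rceil)+2^nk\,M_{q-1}(R). \tag{1}$$

Consider a stack of type at most $q$. By monotonicity of the right side we may suppose that it has exactly $R$ layers. Choose $0=j_0<j_1<\dots<j_l=R$ with $l\le k$ and $j_i-j_{i-1}\le\lceil R/k\rceil$. The layers with indices in $(j_{i-1},j_i]$ form the $i$-th *block*.

Starting from $T_0=T$, we construct simplices $T_1,T_2,\dots$ such that $T_i\subset\{h_{j_i}\ge0\}$ and $h_{j_i}$ is positive at no more than $q$ vertices of $T_i$. Suppose that $T_{i-1}$ has been constructed and $i<l$. Since the functions decrease, $h=h_{j_i}$ is positive at no more than $q$ vertices of $T_{i-1}$. Apply Proposition 1 to $T_{i-1}$ and $h$. The resulting pieces are of three kinds.

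I. The pieces in $\{h\le0\}$. They lie in the union of the $i$-th block. On each of them the functions with indices strictly between $j_{i-1}$ and $j_i$ form a stack with at most $\lceil R/k\rceil$ layers. We subdivide each such piece with at most $M(\lceil R/k\rceil)$ leaves per layer.

II. The piece which keeps all the positive vertices. This is $T_i$. If there is no positive vertex, then $T_{i-1}$ is itself of kind I and the construction stops.

III. The other pieces in $\{h\ge0\}$. On each of them the functions with indices greater than $j_i$ form a stack of type at most $q-1$. We subdivide each such piece with at most $M_{q-1}(R)$ leaves per layer.

If $T_{l-1}$ is reached, it lies in the union of the last block and is treated as a piece of kind I. A given layer receives leaves from at most $2^n$ pieces of kind I, namely those of its own block, and from at most $2^nk$ pieces of kind III. This proves (1).

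We now use (1) with a different value $k=k_q$ for each $q$. Put $w_{n+1}=1$. For $q=n+1,n,\dots,1$ in turn, choose an integer $k_q\ge3$ so large that

$$2^nw_q\,(2/k_q)^\delta\le\frac1{2(n+1)}, \tag{2}$$

and put $w_{q-1}=2^nk_qw_q$. Substituting the inequalities (1) into one another gives

$$M(R)\le\sum_{q=1}^{n+1}2^nw_q\,M(\lceil R/k_q\rceil)+w_0 . \tag{3}$$

Let $K=\max_q k_q$ and $C_1=\max\{2w_0,2^{nK}\}$. For $R\le K$, repeated use of Proposition 1 gives $M(R)\le C_1$. For $R>K$ we have $\lceil R/k_q\rceil\le2R/k_q<R$. By induction on $R$, (2) and (3) then give

$$M(R)\le\tfrac12C_1R^\delta+w_0\le C_1R^\delta. \quad //$$

An arbitrary family of hyperplanes can be reduced to $n$ successive stacks by the projection method of Dobkin and Lipton [5]. What matters below is that the enlarged family does not depend on the simplex being cut.

**PROPOSITION 3.** *Put $e=2^{n-1}$. Every family $H$ of at most $a$ hyperplanes, $a\ge1$, is contained in a family $H^*$ of at most $na^e$ hyperplanes with the following property. For every $\delta>0$ and every simplex $T$, there is a bisection tree on $T$ in which no leaf is crossed by $H^*$ and each cell of $H^*$ contains at most $C_2a^\delta$ leaves, where $C_2=C_2(n,\delta)$.*

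*Proof.* Put $H^{(n)}=H$. For $k=n,\dots,1$, suppose that the equations of $H^{(k)}$ involve only $x_1,\dots,x_k$. Let $H_k$ consist of the members which do involve $x_k$, written in the form

$$x_k=\ell(x_1,\dots,x_{k-1}).$$

Let $H^{(k-1)}$ consist of the other members of $H^{(k)}$, together with the hyperplanes $\ell=\ell'$ for all pairs in $H_k$ with $\ell-\ell'$ nonconstant. Then $|H^{(k-1)}|\le|H^{(k)}|^2$, so $|H_k|\le a^e$. Put $H^*=H_1\cup\dots\cup H_n$. We have $H^{(k)}\subset H_1\cup\dots\cup H_k$ for every $k$, and in particular $H\subset H^*$.

We subdivide $T$ in $n$ stages. Before stage $k$, no current simplex is crossed by $H_1\cup\dots\cup H_{k-1}$. On such a simplex none of the differences $\ell-\ell'$ changes sign. The functions $x_k-\ell$ belonging to $H_k$ therefore form, in a suitable order, a stack with at most $2a^e$ layers. Stage $k$ applies Proposition 2 to every current simplex, with exponent $\delta'=\delta/(ne)$.

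A cell of $H_1\cup\dots\cup H_k$ lies in one cell of $H_1\cup\dots\cup H_{k-1}$. The new simplices which it receives from any one old simplex all belong to the same layer. So stage $k$ multiplies the largest number of simplices in a cell by at most $C_1(2a^e)^{\delta'}$. After $n$ stages this number is at most $C_1^n2^{n\delta'}a^\delta$. //

*Remark 1.* Both proofs are constructive. For fixed $n$, $a$ and $\delta$, the tree of Proposition 3 has bounded size, by (B), and is computed in a bounded number of operations.

## 3. REFINING A HIERARCHICAL PARTITION

A *test tree* is a finite rooted tree in which every inner node $\nu$ carries a finite family $H(\nu)$ of hyperplanes and assigns each cell of $H(\nu)$ to one of its successors. Many cells may be assigned to the same successor. A point is *routed* from the root by moving, at each node, to the successor assigned to the cell that contains it in its interior. The test tree has *width* $b$ if every node has at most $b$ hyperplanes and at most $b$ successors.

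**PROPOSITION 4.** *For $b\ge2$ and $\eta>0$ there is a constant $C=C(n,b,\eta)$ with the following property. Let $S$ be a simplex, and consider a test tree of width $b$ and depth $t$ with $N$ leaves. There is a bisection tree on $S$, of depth at most $Ct$ and with at most $CN2^{\eta t}$ leaves, such that all interior points of any one of its leaves are routed to the same leaf of the test tree.*

*Proof.* Choose $\delta>0$ with $b^{2\delta}\le2^{\eta/4}$, and then an integer $s\ge1$ with $C_2(n,\delta)\le2^{\eta s/4}$. Put

$$a=b^{s+1},\qquad \mu=C_2a^\delta\le2^{\eta s/2}. \tag{4}$$

Combine every $s$ consecutive levels of the test tree into one. That is, give each inner node whose depth is divisible by $s$ all the hyperplanes found at distance less than $s$ below it. There are at most $a$ of these, and their cells determine the next $s$ steps of the route. The new test tree has the same leaves and depth $t'=\lceil t/s\rceil$. From now on we work with this tree. For each inner node $\nu$ we fix, once and for all, the family $H(\nu)^*$ of Proposition 3.

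Deliver $S$ to the root. Whenever a simplex is delivered to an inner node $\nu$, subdivide it by Proposition 3. Each resulting simplex lies in one cell of $H(\nu)$ and is delivered to the corresponding successor. This defines a bisection tree with the required routing property. By Remark 1 its depth is $O(t')$.

To count the leaves, let $A(\nu)$ be the union of the families $H(\nu_0)^*$ over all proper ancestors $\nu_0$ of $\nu$. We claim:

*If $\nu$ has depth $j$, then every simplex delivered to $\nu$ lies in a cell of $A(\nu)$, and each cell of $A(\nu)$ contains at most $\mu^j$ of them.*

This is clear at the root. Let $\nu'$ be a successor of $\nu$, so that $A(\nu')=A(\nu)\cup H(\nu)^*$. By construction, no simplex delivered to $\nu'$ is crossed by this family. A cell $Z'$ of $A(\nu')$ lies in one cell $Z$ of $A(\nu)$ and in one cell $Z^*$ of $H(\nu)^*$. A simplex delivered to $\nu'$ and lying in $Z'$ is a piece of a simplex delivered to $\nu$ and lying in $Z$. There are at most $\mu^j$ of the latter, and each has at most $\mu$ pieces in $Z^*$. This proves the claim.

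For a leaf $\nu$, the family $A(\nu)$ has at most $t'na^e$ members. By (B), the number of simplices delivered to all the leaves is therefore at most

$$N\,\mu^{t'}\,(1+t'na^e)^n. \tag{5}$$

By (4), $\mu^{t'}\le2^{\eta(t+s)/2}$. The last factor of (5) is polynomial in $t$, hence $O(2^{\eta t/2})$. //

*Remark 2.* The family $H(\nu)^*$ has far more cells than $\nu$ has successors. If different fragments of a node were cut along different auxiliary hyperplanes, this excess could be multiplied from level to level. Because the hyperplanes are shared, it appears only in the polynomial factor of (5).

A *hierarchy of width $b$* on $S$ is a finite rooted tree of polytopes with root $S$, in which every node has at most $b$ facets and every inner node is partitioned by its successors, of which there are at most $b$. Its depth is not restricted.

**THEOREM 1.** *Fix $n$, $b$ and $\varepsilon>0$. For every hierarchy of width $b$ on a simplex $S$, with $N\ge2$ terminal polytopes, there is a bisection tree on $S$ with $O(N^{1+\varepsilon})$ leaves and depth $O(\log N)$, each leaf of which lies in a terminal polytope.*

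*Proof.* We balance the hierarchy by the usual centroid argument. Let $X$ be a set of at least two terminal polytopes, and let the *weight* of a node be the number of members of $X$ at or below it. Descend from the root, always to a heaviest successor, until the weight is at most $|X|/2$. The node $Q$ so reached has weight greater than $|X|/(2b)$. Let $X'$ be the set of members of $X$ at or below $Q$. Both $X'$ and $X\setminus X'$ are nonempty and have at most $(1-1/(2b))|X|$ members.

Attach to $X$ the facet hyperplanes of $Q$. Assign the cell $Q$ to the successor $X'$, and all other cells to the successor $X\setminus X'$. Starting from the set of all terminal polytopes and stopping at singletons, we obtain a test tree of width $b$ with $N$ leaves and depth at most $2b\ln N+1$.

A point of $S$ lying on no facet hyperplane of the hierarchy is routed to the terminal polytope that contains it. Such points are dense in $S$. Hence every leaf of the bisection tree given by Proposition 4 lies in a terminal polytope. Taking $\eta=\varepsilon/(2b)$ gives the stated bounds. //

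## 4. PARTITIONING A POLYHEDRON INTO SIMPLICES

**THEOREM 2.** *Fix $n\ge2$ and $\varepsilon>0$. Let $S$ be an ordinary or generalized simplex, and suppose that*

$$D=\{x\in S: h_i(x)\ge0,\ i=1,\dots,m\}$$

*has nonempty interior, where $m\ge2$ and the $h_i$ are nonconstant affine functions. There is a bisection tree on $S$ with $O(m^{\lfloor n/2\rfloor+\varepsilon})$ leaves and depth $O(\log m)$, in which every leaf lies either in $D$ or in one of the halfspaces $\{h_i\le0\}$. The leaves lying in $D$ partition $D$. The tree can be constructed in $O(m^{\lfloor n/2\rfloor+\varepsilon})$ operations.*

*For some such $D$, every partition into simplices has $\Omega(m^{\lfloor n/2\rfloor})$ members.*

*Proof.* By Section 1 we may take $S$ to be ordinary. A constraint which becomes constant under the projection is satisfied everywhere and is dropped.

We begin with the hierarchy used by Clarkson [4]. For a simplex $T\subset S$, let $I(T)$ be the set of constraints whose hyperplanes cross $T$. Call $T$ *terminal* if it lies in $D$ or in some $\{h_i\le0\}$. If $T$ is not terminal, then $I(T)$ is nonempty and all the other constraints hold on $T$.

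Let $r$ be a large constant. To subdivide a nonterminal $T$, take a $(1/r)$-net $J$ of $I(T)$, and triangulate separately each polytope into which the hyperplanes of $J$ divide $T$. The number of successors is bounded in terms of $n$ and $r$. By (C), each successor $T'$ satisfies

$$|I(T')|\le|I(T)|/r .$$

At most one of these polytopes satisfies all the constraints in $J$, and the simplices in the others are terminal. That polytope has at most $|J|+n+1$ facets. By (A), $T$ thus has $O((r\log r)^\alpha)$ nonterminal successors, with a constant independent of $r$. Fix $r$ so large that this number is at most $r^{\alpha+\varepsilon/2}$.

Starting from $S$, we get at most $r^{j(\alpha+\varepsilon/2)}$ nonterminal simplices at depth $j$, each with $1\le|I(T)|\le m/r^j$. The hierarchy therefore has depth $t\le\log_rm+1$ and $N=O(m^{\alpha+\varepsilon/2})$ terminal simplices.

Regard it as a test tree. The hyperplanes at $T$ are the facet hyperplanes of the successors of $T$. A cell contained in a successor is assigned to that successor. The remaining cells do not meet the interior of $T$ and are assigned arbitrarily. The width is bounded in terms of $n$ and $r$.

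Apply Proposition 4 with $\eta=\varepsilon/4$. Since $2^t\le2m$, it gives a bisection tree of depth $O(\log m)$ with $O(m^{\alpha+3\varepsilon/4})$ leaves. As in the proof of Theorem 1, each leaf lies in a terminal simplex. All the $h_i$ are positive on the interior of $D$, so the leaves lying in $D$ cover this interior, and hence cover $D$.

Subdividing $T$ and classifying its successors takes $O(|I(T)|)$ operations. Since $\alpha\ge1$, the hierarchy is built in

$$\sum_{0\le j\le\log_rm}O\big(r^{j(\alpha+\varepsilon/2)}\,m/r^j\big)=O(m^{\alpha+\varepsilon/2})$$

operations. In Proposition 4 each delivered simplex is processed in a bounded number of operations. On each of the $O(\log m)$ levels there are no more delivered simplices than final leaves. This gives the bound on the construction.

For the last assertion, let $D$ be the dual of a cyclic polytope, placed inside $S$. Every vertex of $D$ is a vertex of some simplex of the partition, and a simplex has only $n+1$ vertices. The bound follows from (A). //

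We deduce a quantitative form of Tverberg's theorem.

**COROLLARY 1.** *For fixed $n\ge2$ and $\varepsilon>0$, a polytope in $R^n$ with $m$ facets can be divided into simplices by $O(m^{\lfloor n/2\rfloor+\varepsilon})$ successive cuts, each dividing one existing piece by a hyperplane. In the worst case $\Omega(m^{\lfloor n/2\rfloor})$ cuts are necessary.*

*Proof.* Enclose the polytope in a simplex, and intersect it with the nodes of the tree of Theorem 2. Omit the intersections with empty interior and the cuts which divide nothing. The remaining leaves are simplices. The lower bound is that of Theorem 2. //

**COROLLARY 2.** *For fixed $n\ge2$ and $\varepsilon>0$, and any $m\ge2$ hyperplanes, there is a bisection tree on $S$ with $O(m^{n+\varepsilon})$ leaves and depth $O(\log m)$ in which no leaf is crossed by any of them. In the worst case $\Omega(m^n)$ leaves are necessary.*

*Proof.* Repeat the proof of Theorem 2, calling $T$ terminal only when $I(T)$ is empty and using (B) in place of (A). For the lower bound, take a grid with $\Omega(m^n)$ cells inside $S$. //

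*Remark 3.* Suppose that, for constants $c$ and $\beta\ge1$, every subsystem of $k\ge1$ constraints cuts from $S$ a polyhedron which can be partitioned into at most $ck^\beta$ simplices. Then the upper bounds of Theorem 2 hold with $\beta$ in place of $\lfloor n/2\rfloor$. Indeed, intersect the partition belonging to $J$ with $T$. Each intersection has at most $2n+2$ facets and is triangulated with a bounded number of simplices, which replaces the use of (A).

## 5. ALGORITHM

We return to Problem (P). In this section $D$ is a polytope with nonempty interior, $S\supset D$ is an ordinary simplex, and $f$ and $g$ are finite on $R^n$. As in [13], we assume that a zero of $g$ can be found exactly on any segment at whose ends $g$ has opposite signs.

Prolong the tree of Theorem 2 by Tuy's rule. As long as a leaf contained in $D$ has vertices $u,w$ with $g(u)<0<g(w)$, bisect $[u,w]$ at a zero of $g$. Each such step adds a vertex with $g=0$ and requires two vertices with $g\neq0$, so there are at most $n$ steps along a branch. Call the resulting tree $\Gamma$.

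For a leaf $T\subset D$ of $\Gamma$, let $V(T)$ be the set of its vertices with $g\ge0$. Then

$$V(T)\subset T\setminus G\subset\operatorname{co}V(T). \tag{6}$$

This is clear if $g\ge0$ at all vertices. Otherwise $g\le0$ at all vertices, and by convexity $g<0$ at every point of $T$ which gives positive weight to a vertex outside $V(T)$.

Let $\lambda(T)$ be the least value of $f$ at a vertex of $T$. By concavity, $f\ge\lambda(T)$ on $T$.

**Initialization.** Let the list consist of $S$. Put $\gamma=+\infty$.

**Step 1.** Delete from the list every $T$ with $\lambda(T)\ge\gamma$. If the list is empty, stop. Otherwise take out a simplex $T$ with least $\lambda(T)$.

**Step 2.** If $T$ is an inner node of $\Gamma$, put its two successors on the list and return to Step 1.

**Step 3.** If $T\subset D$ and some $v\in V(T)$ has $f(v)<\gamma$, record the best such $v$ and put $\gamma=f(v)$. In every case return to Step 1.

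**THEOREM 3.** *Fix $n\ge2$ and $\varepsilon>0$. Under the assumptions of this section, the algorithm stops after $O(m^{\lfloor n/2\rfloor+\varepsilon})$ bisections, function evaluations and line searches, and every branch has length $O(\log m)$. The last recorded point solves (P). If no point is recorded, (P) is infeasible.*

*Proof.* Each node of $\Gamma$ is treated at most once, so the bounds follow from Theorem 2. Every recorded point is feasible, by (6).

Let $x$ be any feasible point. It lies in a leaf $T\subset D$. If $T$ or an ancestor of $T$ is deleted in Step 1, then $f(x)\ge\gamma$ from that moment on. Otherwise $T$ reaches Step 3, after which (6) and concavity give $f(x)\ge\gamma$. //

*Remark 4.* The tree need not be built in advance. Expanding a node requires at most a bounded number of new nodes of the hierarchy, hence $O(m)$ operations. The families $H(\nu)^*$ are stored for reuse, and deleted branches are never generated.

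*Remark 5.* Theorem 1 compares bisection with other branching schemes on each instance of (P). Suppose that a scheme proves the bound $f\ge\gamma$ on $D\setminus G$ by a hierarchy of bounded width with $N$ terminal polytopes, each of which misses $D$, lies in $G$, or has $f\ge\gamma$ at all its vertices. Each of these properties passes to subsimplices. In fixed dimension the same bound is therefore proved by $O(N^{1+\varepsilon})$ bisections.

## 6. EXAMPLES

**Example 1.** The procedure of [13], which treats the constraints in their given order, can produce exponentially many simplices in $R^3$ even when no constraint is redundant.

Let $S$ be generated by the points $(0,0,0)$, $(1,0,0)$, $(0,1,0)$ and the direction $(0,0,1)$. Put $a_j=(1-2^{-j})/2$, and impose in turn the $m=2k$ constraints

$$y\le1-a_j+jz,\qquad y\ge a_j-jz\qquad(j=1,\dots,k).$$

None is redundant, because the sequence $a_0,a_1,\dots$ is increasing and strictly concave.

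In the plane $z=0$ these constraints narrow a strip alternately from above and from below. After each constraint has been treated, consider the facets of the retained simplices which lie in this plane. They partition the part of the base triangle inside the strip. All their vertices lie on the two lines bounding the strip, since new vertices lie on the current constraint and infeasible ones are discarded.

Let $A$ and $B$ count these triangles with an edge on the lower line and on the upper line respectively. Initially $(A,B)=(1,0)$. When the upper line is lowered, a triangle of the first kind becomes a trapezoid, which needs at least one triangle of each kind. A triangle of the second kind leaves at least one of its own kind. So the new counts are at least $(A,A+B)$. Raising the lower line likewise gives at least $(A+B,B)$. The final partition therefore has at least $F_{m+2}$ simplices, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

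For the same polyhedron, Theorem 2 gives $O(m^{1+\varepsilon})$.

**Example 2.** Theorem 1 is false with $\varepsilon=0$.

Let $S\subset R^3$ have two vertices at height $z=0$ and two at height $z=N$. The slabs $S\cap\{j-1\le z\le j\}$, $j=1,\dots,N$, are the terminal polytopes of a hierarchy of width $6$. We show that a bisection tree with each leaf in a slab has at least $N(1+\log_2N)$ leaves.

Choose $z_j\in(j-1,j)$ different from the height of every vertex occurring in the tree. Call a tetrahedron *balanced at $j$* if it has two vertices on each side of the plane $z=z_j$. The root is balanced at every $j$.

Suppose that a tetrahedron balanced at $j$ is bisected at $v\in[u^p,u^q]$. Each successor keeps three old vertices, so both are crossed by the plane. Moreover $v$ is on the same side as one of $u^p,u^q$, and the successor in which $v$ replaces that vertex is again balanced at $j$.

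Following balanced successors, we reach a leaf $T_j$ of some depth $d_j$. Each of the $d_j$ siblings along this branch is crossed by the plane, and so contains a leaf crossed by it. Hence the $j$-th slab contains at least $d_j+1$ leaves. The leaves $T_1,\dots,T_N$ are distinct, so $\sum_j2^{-d_j}\le1$. By convexity, $\sum_jd_j\ge N\log_2N$, and the assertion follows.

This example does not decide whether $\varepsilon$ can be removed from Theorem 2. We leave that question open, as well as the size of the smallest bisection tree when $n$ grows with $m$.
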